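# The Cost of a Newton Step in Locally Safeguarded Asynchronous Minimax Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pollatschek and Avi-Itzhak algorithm for zero-sum games is a Newton method, and it may cycle. Bertsekas [Ber21] obtained a convergent asynchronous version by passing each policy evaluation through a local safeguard. We ask how much of Newton's speed such a safeguard can preserve. We consider all deterministic rules by which a processor, using its own history, publishes a value between the results of its latest improvement and its latest evaluation. We require convergence in all countable-state alternating games, from all initial conditions, under all asynchronous schedules with delays.

For $n$ states and discount factor $\alpha\ge 0.9$, we show that with the best such rule one Newton step costs $\Theta\big(n/(1-\alpha)\big)$ rounds of policy improvement in the worst case. The lower bound allows unlimited policy evaluation. It uses a worst-case initial history, which can be taken to be zero if the rule has finite memory. The upper bound is attained by a new safeguard, whose parameters are $n$, $\alpha$, and a bound on the number of improvements per processor in a round. With exact evaluation, this safeguard solves finite turn-based games in a number of rounds that is polynomial in that bound, the number of controls, and $1/(1-\alpha)$. It also solves finite Markov games to accuracy $\epsilon$ in $2\log_2\log_2(1/\epsilon)$ rounds plus an instance-dependent constant.

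## 1. Introduction

This paper is concerned with the speed of asynchronous policy iteration (PI) for minimax problems. The "naive" PI algorithm of Pollatschek and Avi-Itzhak [PoA69] evaluates the policies of both players together. It is a form of Newton's method, and it need not converge [Van78]. Building on work with Yu [BeY10], [BeY12], Bertsekas [Ber21] restored convergence by comparing each evaluation with the result of the latest improvement at the same state. This safeguard needs no coordination between processors, and it tolerates any order of operations as well as communication delays.

The reason to prefer PI to value iteration is that inexpensive evaluations take the place of expensive improvements. We therefore ask: *over all local safeguards that guarantee asynchronous convergence, how many improvements are needed to accomplish what the naive algorithm does with one?* With terms to be defined in Section 2, our answer is as follows.

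(a) Let $\alpha\ge0.9$ and let $n\ge 4$ be even. There is an $n$-state game that the naive algorithm solves with one improvement and an exact evaluation. On this game, every convergent safeguard, started from a suitable history, needs more than $(n-4)/\big(42(1-\alpha)\big)$ rounds of improvement to reach accuracy $2^{-n}$ (Prop. 5.1).

(b) There is a convergent safeguard that achieves the error bound of a Newton step at least once in every $\lceil 9n/(1-\alpha)\rceil$ rounds, on every $n$-state problem. The processors may improve at different rates, provided a bound on the number of their improvements per round is known (Props. 4.1 and 4.2).

(c) Under the same condition and with exact evaluation, this safeguard terminates on finite turn-based games within a number of rounds that does not depend on the costs or transition probabilities. On finite Markov games it converges doubly exponentially (Props. 4.3 and 4.4).

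We use an abstract formulation that covers both alternating and simultaneous play. Let $X$ be a set of states, and let $\|\cdot\|$ be the sup-norm on bounded functions $W:X\mapsto\Re$. Each state $x$ has a set $C(x)$ of *choices*. We are given a real-valued mapping $H(x,c,W)$, and a Bellman operator $T$ that maps bounded functions to bounded functions.

> **Assumption 1.1: (Contraction and Attainment)**
>
> (a) For some $\alpha\in[1/2,1)$ and all $x,c,W,W'$,
> $$|H(x,c,W)-H(x,c,W')|\le\alpha\|W-W'\|,\qquad \|TW-TW'\|\le\alpha\|W-W'\|.$$
> (b) For each $x$ and $W$ there is a nonempty set of *greedy* choices $c$, all of which satisfy $H(x,c,W)=(TW)(x)$.

The condition $\alpha\ge1/2$ involves no loss of generality, since a contraction modulus can be increased. Monotonicity is not assumed. We denote by $J^*$ the fixed point of $T$. The *error* of a number computed at state $x$ is its distance from $J^*(x)$.

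**Example 1.1 (Turn-Based and Alternating Games).** The states are divided into those of the minimizer, $X_1$, and those of the maximizer, $X_2$. Each state has finitely many choices, called controls, and
$$H(x,c,W)=g(x,c)+\alpha\sum_y p_{xy}(c)W(y),$$
where $g$ is bounded and the $p_{xy}(c)$ are transition probabilities. Greedy controls minimize $H$ on $X_1$ and maximize it on $X_2$. The game is *alternating* if every transition passes from one player to the other, as in [Ber21].

**Example 1.2 (Finite Markov Games).** A choice is a pair $(u,v)$ of mixed strategies, and $H\big(x,(u,v),W\big)=u'A_x(W)v$, where
$$A_x(W)=A(x)+\alpha\sum_y P_{xy}W(y).$$
The matrices $A(x)$ and $P_{xy}$ contain the costs and transition probabilities. Here $(TW)(x)$ is the value of the matrix game $A_x(W)$, and the greedy choices are its saddle points.

In Section 2 we define safeguards and review earlier work. We introduce our safeguard in Section 3 and analyze it in Section 4. Section 5 contains the lower bounds.

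## 2. Safeguarded PI and Relations to Earlier Algorithms

There is one processor for each state $x$. It publishes a value $W(x)$, and keeps a *log*: the finite list of its operations, their results, and the choices it has made. A log begins with an improvement. In each operation the processor reads a function $\tilde W$ made up of published values, which may be out of date.

> **Operations of Safeguarded PI at State $x$**
>
> (a) **Policy improvement:** Compute $V=(T\tilde W)(x)$ and a greedy choice. Append them to the log, and publish $W(x)=V$.
>
> (b) **Policy evaluation:** Compute $Q=H(x,c,\tilde W)$, where $c$ is the latest choice. Append $Q$ to the log, and publish $W(x)=\phi(\text{log})$.

A *safeguard* is any function $\phi$ whose value lies in the closed interval between $Q$ and the latest improvement result $V$. The two players may use different functions, and no regularity is assumed. A safeguard has *memory* $M$ if it depends only on the part of the log that starts with the $M$th most recent improvement.

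The rule $\phi=Q$ gives the naive algorithm, and $\phi=V$ gives value iteration. The algorithm of [Ber21] uses
$$\phi=\min\{V,Q\}\ \text{ on }X_1,\qquad \phi=\max\{V,Q\}\ \text{ on }X_2.\tag{2.1}$$
Interpolation between (2.1) and the naive rule with a diminishing stepsize, as suggested in [BeY10] and [Ber21], is also a safeguard when the stepsize follows the processor's own operation count.

### *Schedules and Safety*

A *pass* is a time interval in which every processor performs an improvement, and after which no value is read that predates its publisher's first improvement in the interval. A *sweep* is defined in the same way, with "operation" in place of "improvement." A schedule is *admissible* if it can be divided into infinitely many passes. For finite $X$, this is the totally asynchronous model of [BeT89].

For a given $\alpha$, we call a safeguard *safe* if $W(x)\to J^*(x)$ for all $x$, in every alternating game with countably many states, under every admissible schedule, and from all bounded initial values and logs. The initial logs may be thought of as left over from earlier problem data. The safeguard (2.1) is safe by the contraction argument of [Ber21].

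To measure speed, we fix integers $B\ge2$ and $s\ge1$. A *round* is a pass followed by $s$ sweeps, during which no processor performs more than $B$ improvements in all. We also allow $s=\infty$, or *exact evaluation*, meaning that the round ends with evaluations that are carried to their limit.

**Example 2.1 (The Safeguard (2.1) May Cancel All Evaluations).** Consider an alternating game without delays, where the players take turns improving at all of their states at once. Suppose that $W=V$ on $X_1$ when the maximizer improves. Until the minimizer's next improvement we have $W\le V$ on $X_1$. Hence every evaluation on $X_2$ gives $Q\le V$, and $W=V$ on $X_2$. The argument now repeats with the players exchanged. Thus, once one improvement directly follows another, all subsequent improvement results are those of value iteration, however many evaluations are performed.

### *The Error Bound of a Newton Step*

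The *defect* of a choice $c$ at $x$ is $|H(x,c,J^*)-J^*(x)|$. Let $\omega(e)$ be the supremum of the defects of choices that are greedy for some $W$ with $\|W-J^*\|\le e$. The function $\omega$ is nondecreasing. For such a choice,
$$|H(x,c,J^*)-J^*(x)|\le|H(x,c,J^*)-H(x,c,W)|+|(TW)(x)-(TJ^*)(x)|,$$
so that
$$\omega(e)\le2\alpha e.\tag{2.2}$$

Suppose that the naive algorithm improves at all states at once, from a function with error $e$, and then performs $s$ evaluation sweeps. Each sweep turns an error bound $e'$ into $\omega(e)+\alpha e'$, so the final error is at most
$$\psi(e)=\frac{\omega(e)}{1-\alpha}+\alpha^se.\tag{2.3}$$
This is the guarantee that we would like a safe algorithm to reproduce. If $\omega\equiv0$ and evaluation is exact, it says that one round solves the problem.

### *Earlier Work*

Williams and Baird [WiB93] showed that the naive asynchronous algorithm can fail even with one player. Brahma et al. [BBD22] studied convergence rates for stochastic and optimistic versions of the algorithm of [Ber21].

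Other remedies for cycling are synchronous. Winnicki and Srikant [WiS23] use multistep lookahead. Badger, Huang, and Petrik [BHP26] show that the line search of Filar and Tolwinski [FiT91] can fail, and replace it with a test on the norm of the Bellman residual. Similar tests are common in accelerated fixed point methods [ZOB20].

For the Hoffman-Karp algorithm [HoK66], which solves a Markovian decision problem at each iteration, Hansen, Miltersen, and Zwick [HMZ13] extended the strongly polynomial bound of Ye [Ye11] to turn-based games. Akian and Gaubert [AkG13] sharpened it to $O\big(\frac m{1-\alpha}\log\frac1{1-\alpha}\big)$ iterations, where $m$ is the number of state-control pairs. Our Prop. 4.3 borrows the control elimination argument of these works. For fixed $B$ its bound is larger by a factor of order at most $n$, but it holds asynchronously and with both policies fixed during evaluation.

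Lower bounds such as those of [GoG23] and [Shi26] count Bellman operator applications or communication rounds. In ours, evaluations and communication are free, and the obstacle is the requirement of safety. We know of no published lower bound that covers all safeguards, and of no published totally asynchronous minimax PI algorithm with a superlinear rate.

## 3. A New Safeguard

The safeguard (2.1) projects $Q$ on a half-line that need not contain $J^*(x)$. We project instead on an interval around $V$, whose width is a small fraction of the distance that $V$ has recently traveled. Let
$$\theta=\frac{1-\alpha}4,\qquad\rho=\alpha^{1/B},\qquad N=\left\lceil\frac{9n}{1-\alpha}\right\rceil,\qquad M=2BN.\tag{3.1}$$

> **Trust Interval Safeguard**
>
> Let $V^{(0)},V^{(1)},\ldots$ be the processor's improvement results, the most recent first. After each improvement, set
> $$r=\theta\max_{0\le i<M}\rho^i\,\big|V^{(i)}-V^{(0)}\big|,\tag{3.2}$$
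> where the maximum is over the results present in the log. After each evaluation, publish the projection of $Q$ on $[V^{(0)}-r,\,V^{(0)}+r]$.

The rule is the same for both players, and has memory $M$. Between improvements the evaluations iterate a fixed contraction, so exact evaluation is well defined. As in [Ber21], it amounts to solving a stopping problem with both policies held fixed.

### *Discussion of the Safeguard*

Since $\theta$ is small, the contraction absorbs any harm that an evaluation may do within the interval. On the other hand, a processor can obstruct a Newton step only if its own error is essentially the largest in the system. If it does so repeatedly while the overall error falls, then its improvement results must have moved a long way relative to its present error. Its interval then contains $J^*(x)$, and it stops obstructing. We will see that this takes fewer than $9/(1-\alpha)$ obstructions. The $n$ processors may obstruct one after another, which accounts for the value of $N$.

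## 4. Convergence Analysis

Throughout this section, Assumption 1.1 holds and the safeguard of Section 3 is used. We number the passes $0,1,\ldots$, and denote by $E_k$ the supremum of the errors of all values held or read from the start of pass $k$ onward. Thus $E_k$ is nonincreasing. A round is itself a pass, so the notation also applies to rounds.

> **Proposition 4.1: (Asynchronous Convergence)** Let $X$ be arbitrary and let the schedule be admissible. Assume that the initial values have error at most $D$, and that the improvement results in the initial logs have error at most $\alpha D$. Then for all $k,i\ge0$,
> $$E_k\le\rho^kD,\qquad E_{k+M+i}\le\rho^iE_k.\tag{4.1}$$
> In particular, the safeguard is safe, whatever values of $n$ and $B\ge 2$ are used in Eq. (3.1).

**Proof:** We have $\alpha(1+2\theta)=\alpha(3-\alpha)/2\le\sqrt\alpha\le\rho$. As long as all values have error at most $D$, all improvement results have error at most $\alpha D$. Then $r\le2\theta\alpha D$, and the next value published has error at most $\alpha(1+2\theta)D\le D$. Hence $E_0\le D$.

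Assume that $E_j\le\rho^jD$ for $j\le k$, and consider a processor from its first improvement in pass $k$ onward. For $i\le k$, its result $V^{(i)}$ was computed in pass $k-i$ or later, so it has error at most $\alpha\rho^{k-i}D$. The same bound holds for $i>k$, since it then exceeds $\alpha D$. By Eq. (3.2), $r\le2\theta\alpha\rho^kD$. The values published therefore have error at most $\alpha(1+2\theta)\rho^kD$, and $E_{k+1}\le\rho^{k+1}D$.

At the start of pass $k+M$, all results used in Eq. (3.2) were computed in pass $k$ or later. Applying the preceding argument from that time, with $D=E_k$, gives the second inequality. **Q.E.D.**

For the rest of this section, $X$ has at most $n$ states and the schedule consists of rounds. We call round $k$ a *Newton round* if $E_{k+1}\le\psi(E_k)$ [cf. Eq. (2.3)], and *blocked* otherwise. The following is our main upper bound.

> **Proposition 4.2: (Frequency of Newton Rounds)**
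>
> (a) Any $N$ consecutive rounds include a Newton round.
>
> (b) If $E_{k+1}\le\alpha E_k$ in each of $2N$ consecutive rounds, then at least $N$ of them are Newton rounds.

We first show that a blocked round can be charged to a single improvement.

> **Lemma 4.1:** If round $k$ is blocked, it contains an improvement whose error $a$ and radius $r$ satisfy
> $$0<E_{k+1}\le a-r,\qquad a\le\alpha E_k.\tag{4.2}$$

**Proof:** The interval created by an improvement at $x$ is at distance $\max\{a-r,0\}$ from $J^*(x)$. Let $d$ be the supremum of these distances over all improvements in round $k$ or later. The projection of $Q$ on such an interval has error at most $\max\{d,|Q-J^*(x)|\}$. Define
$$e_i=\max\left\{d,\ \frac{\omega(E_k)}{1-\alpha}+\alpha^iE_k\right\}.$$
Checking the two cases of the maximum shows that $\omega(E_k)+\alpha e_i\le e_{i+1}$.

After the pass that opens round $k$, all intervals and choices in use come from round $k$ or later. The choices therefore have defect at most $\omega(E_k)$, and all values read have error at most $E_k\le e_0$. Suppose that all values read after the $i$th sweep have error at most $e_i$. Then all values published after that sweep have error at most
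$$\max\{d,\ \omega(E_k)+\alpha e_i\}\le e_{i+1},$$
and only such values are held or read after the next sweep. It follows that
$$E_{k+1}\le\max\{d,\psi(E_k)\}.$$

For a blocked round we thus have $0<E_{k+1}\le d$. Improvements in later rounds contribute at most $\alpha E_{k+1}$ to the supremum $d$. So $d$ is attained by one of the finitely many improvements of round $k$, and its error is at most $\alpha E_k$. **Q.E.D.**

**Proof of Prop. 4.2:** We show that any stretch of at most $2N$ consecutive rounds, each with $E_{k+1}\le\alpha E_k$, contains fewer than $N$ blocked rounds. This gives (b). It also gives (a), since blocked rounds satisfy $E_{k+1}\le\alpha E_k$ by Eq. (4.2).

Charge each blocked round to the processor supplied by Lemma 4.1. Let $k_0<\cdots<k_q$ be the rounds charged to one processor, and let $a_i$ and $r_i$ be the corresponding errors and radii. For $i<q$,
$$a_{i+1}\le\alpha E_{k_{i+1}}\le\alpha^{k_{i+1}-k_i}E_{k_i+1}\le\alpha^{k_{i+1}-k_i}(a_i-r_i).\tag{4.3}$$
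In particular, $a_i\le\alpha^ia_0$.

When $r_i$ is computed, the result with error $a_0$ is among the $B(k_i-k_0+1)\le M$ most recent ones. It differs from the current result by at least $a_0-a_i$. Since $\rho^B=\alpha$, Eq. (3.2) yields
$$r_i\ge\theta\,\alpha^{k_i-k_0+1}(1-\alpha^i)\,a_0.$$
Setting $f_i=a_i/(\alpha^{k_i-k_0}a_0)$, we obtain
$$\frac{a_i-r_i}{\alpha^{k_i-k_0}a_0}\le f_i-\theta\alpha(1-\alpha^i).$$
The left side is at least $f_{i+1}$ for $i<q$, by Eq. (4.3), and it is positive for $i=q$. Adding these relations and using $f_0=1$, we have $\theta\alpha\sum_{i=0}^q(1-\alpha^i)<1$. Therefore
$$q+1<\frac1{\theta\alpha}+\frac1{1-\alpha}\le\frac9{1-\alpha}.$$
Summing over the processors completes the proof. **Q.E.D.**

### *Finitely Many Choices*

> **Proposition 4.3: (A Number of Rounds Independent of the Data)** Assume that $X$ has $n$ states and that $m=\sum_x|C(x)|$ is finite. Let
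> $$L=\left\lceil\frac B{1-\alpha}\ln\frac5{1-\alpha}\right\rceil,\qquad K=N+(m-n)(N+M+L).$$
> Then $E_K\le2\alpha^sE_0$. With exact evaluation, $W=J^*$ after $K$ rounds, and every subsequent improvement returns a choice that is greedy for $J^*$.

**Proof:** Each state has a choice with zero defect, so $\omega$ takes at most $m-n$ positive values. Consider a round $k$, and let $\delta=\omega(E_k)$. By Prop. 4.2(a) and the monotonicity of $E_k$ and $\psi$,
$$E_{k+N}\le\frac\delta{1-\alpha}+\alpha^sE_0.$$
If the first term on the right does not exceed the second, then $E_{k+N}\le2\alpha^sE_0$. Otherwise $\delta>0$ and $E_{k+N}\le2\delta/(1-\alpha)$. Since $\rho^L\le(1-\alpha)/5$, Eq. (4.1) gives $E_{k+N+M+L}\le2\delta/5$. By Eq. (2.2), we then have $\omega(E_{k+N+M+L})<\delta$. Starting from $k=0$, this second case can occur at most $m-n$ times. **Q.E.D.**

### *Markov Games*

> **Proposition 4.4: (Doubly Exponential Convergence)** Consider a finite Markov game. There is a constant $K$, depending only on the game, the initial conditions, and the parameters (3.1), such that if $0<\epsilon\le1/2$ and $\alpha^s\le\epsilon$, then
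> $$E_k\le\epsilon\qquad\text{for all }k\ge K+2\log_2\log_2(1/\epsilon).$$

**Proof:** We first verify the quadratic estimate expected of Newton's method. Let $(u,v)$ be a saddle point of $A_x(W)$, where $\|W-J^*\|\le e$. Subtract $J^*(x)$ from every entry of $A_x(J^*)$, and let $S$ be the submatrix defined by the supports of $u$ and $v$. We regard $u$ and $v$ as vectors on these supports.

In the game $A_x(W)$, every row in the support of $u$ yields $(TW)(x)$ against $v$, and similarly for the columns. Hence all components of $Sv$ and $u'S$ have magnitude at most $2\alpha e$. With $S^+$ denoting the pseudoinverse, the defect of $(u,v)$ is
$$|u'Sv|=|(u'S)S^+(Sv)|\le4e^2\sum_{i,j}|S^+_{ij}|.$$
There are finitely many possible matrices $S$, so $\omega(e)\le Ce^2$ for some $C$.

Let $G=1+C/(1-\alpha)$. As long as $E_k>\epsilon\ge\alpha^s$, we have $\psi(E_k)\le GE_k^2$. By Prop. 4.1, there is a $k_0$, independent of $\epsilon$ and of the schedule, with $GE_{k_0}\le1/2$. From then on, while $E_k>\epsilon$, both Newton rounds and blocked rounds satisfy $E_{k+1}\le\alpha E_k$, and Newton rounds satisfy $GE_{k+1}\le(GE_k)^2$. By Prop. 4.2(b), after $2Nq$ further rounds the error is at most $\max\{\epsilon,2^{-2^{Nq}}\}$. The result follows with $K=k_0+2N$. **Q.E.D.**

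## 5. Lower Bounds for All Safe Safeguards

In this section we assume that $\alpha\ge0.9$, and we write
$$\gamma=\alpha^2,\qquad h=1-\gamma,\qquad\kappa=h/\gamma.$$
Thus $h\le0.19$, $h\le2(1-\alpha)$, and $\kappa<1$.

A *regular round* has no delays. It consists of an improvement at all states of the maximizer, then an improvement at all states of the minimizer, and then any finite sequence of evaluations. We will show that a safeguard that can withstand all admissible schedules must be slow even on these.

> **Proposition 5.1: (Cost of a Newton Step)** For each even $n\ge4$, there is an alternating game with $n$ states, $\omega\equiv0$, and $\|J^*\|=1$, which has the following property. For every safe safeguard there are initial logs, with results in $[-1,2]$, such that starting from $W=0$,
> $$\|W-J^*\|>2^{-n}\qquad\text{after any }k\le\frac{n-4}{42(1-\alpha)}\text{ regular rounds}.$$
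> If the safeguard has finite memory, all results in the initial logs can be taken to be zero.

With unbounded memory some choice of initial logs is unavoidable, since a safe rule may simply act naively during its first round.

### *A Restriction Imposed by Safety*

The proof rests on a limit to how far a minimizer's processor may go above its improvement results. Fix scalars $l\le a\le b$ and $w$ such that
$$a+\kappa(b-l)<w<b,\tag{5.1}$$
and let $z=w-(b-l)/\gamma$. Then $z<l$. A *string* is a finite concatenation of log segments of two types:

(1) An improvement that selects control 1 and has result in $[l,a]$, followed by finitely many evaluations with results in $[l,b]$.

(2) A single improvement that selects control 2 and has result in $[z,l)$.

A minimizer's log is *locked* if no value above $w$ is published while any string is appended to it. A locked log remains locked when it is extended by a string.

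The next lemma adapts the locking sequence argument of inductive inference [BlB75]. The oscillation in its proof is of the kind found in [WiB93].

> **Lemma 5.1:** For a safe safeguard, every log can be extended by a string to a locked log.

**Proof:** Consider a game with one minimizer's state $x$, which has two controls. Control $c\in\{1,2\}$ leads to the maximizer's state $(c,i)$ with probability $2^{-i}$, $i=1,2,\ldots$. Each of these states returns to $x$ at no cost. The costs of controls 1 and 2 are $l-\gamma z$ and $(1-\gamma)z$, respectively. Since $z<l$, control 2 is optimal and $J^*(x)=z$.

Suppose that $x$ has held both the value $z$ and a value $w'\ge w$. Let all the states $(c,i)$ perform an improvement, each reading one of these two values. By binary expansion, the delays can be chosen so that
$$H(x,1,W)=l+p_1\gamma(w'-z),\qquad H(x,2,W)=z+p_2\gamma(w'-z)$$
for any given $p_1,p_2\in[0,1]$. Since $\gamma(w-z)=b-l$, the first quantity can be any point of $[l,b]$. Independently, the second can be any point of $[z,z+b-l]$, where
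$$z+b-l=w-\kappa(b-l)>a.$$
By repeating this before each operation at $x$, we can append any string to the log of $x$, with the greedy control always unique.

Assume now that some log has no locked extension by a string. Start from this log, with $W(x)=w$ and all other values equal to $\alpha z$. An improvement at $x$ appends a segment of type (2) with result $z$, so the two values needed above are available.

The current log is not locked, so we can append a string that causes some $w'>w$ to be published. We follow it with a segment of type (2) with result $z$. The log is again not locked, and we repeat the construction, always reading the latest pair $w',z$. Each repetition is a pass, so the schedule is admissible. But $W(x)>w>J^*(x)$ infinitely often, which contradicts safety. **Q.E.D.**

For a safe safeguard with memory $M$, the lemma gives an explicit bound. Let $l\le a\le b$, and suppose that the log ends with $M$ segments of type (1). Then the published value satisfies
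$$W(x)\le a+\kappa(b-l).\tag{5.2}$$
Otherwise we could take $w$ strictly between the two sides. It would satisfy Eq. (5.1), because $W(x)\le b$. Appending these $M$ segments to a locked log would then give a contradiction.

If Eq. (5.2) fails, the oscillation can in fact be sustained by repeating a single string. This requires only finitely many values of $p_1,p_2$, and hence only finitely many maximizer's states, with suitable probabilities. Thus, for safeguards with finite memory, the results of this section hold even if convergence is required only in finite games.

### *Proof of Proposition 5.1*

Let $n=2\ell$. The minimizer has states $x_0,\ldots,x_{\ell-1}$, and the maximizer has states $y_0,\ldots,y_{\ell-1}$. The transitions and costs are as follows:

- Control 1 at $x_i$ leads to $y_i$, at cost $h$ if $i=0$, and at no cost otherwise. Control 2 makes the same transition and costs one unit more.
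- State $y_0$ leads to $x_0$ at no cost.
- For $i\ge1$, state $y_i$ leads at no cost to $x_i$ with probability $\gamma$, and to $x_{i-1}$ with probability $h$.

Control 2 is never greedy, so $\omega\equiv0$. Bellman's equation gives
$$J^*(x_i)=\left(\frac\gamma{1+\gamma}\right)^i\ge\left(\frac25\right)^i,\qquad\|J^*\|=1.$$
Starting from $W=0$, every result and every published value at a state lies between zero and the value of $J^*$ there.

*The initial logs.* Let $\lambda=1+7h$. To each $R>0$ we associate the parameters
$$l=0,\qquad b=\gamma(1+4h)R,\qquad a=b/\lambda,\qquad w=R,$$
for which $z=-4hR$. They satisfy Eq. (5.1). Indeed, $\gamma(1+4h)=1+3h-4h^2>1$, and since $7h+28h^2<3$,
$$a+\kappa b=\frac{(1+4h)(1+7h^2)}{1+7h}\,R<R.$$
Note that a string for $R$ is also a string for every larger $R$.

Let $R_{k,i}=\lambda^k5^{-i}$, and let $K$ be the largest $k$ allowed in the proposition. We begin each log with one improvement with result zero. For $k=K,K-1,\ldots,1$, skipping those $k$ with $R_{k,i}\ge1$, we use Lemma 5.1 to extend the log of $x_i$ to one that is locked for $R_{k,i}$. The values $R_{k,i}$ are treated in decreasing order, so each extension preserves the earlier locks. All results in these logs lie in $[-4h,1+3h]\subset[-1,2]$.

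*The bound on the published values.* We claim that for $k\le K$,
$$W(x_i)\le R_{k,i}\qquad\text{at all times up to the end of round }k,\tag{5.3}$$
where rounds are numbered from 1. This is clear initially. It is also clear when $R_{k,i}\ge1$, which includes the case $i=0$.

For the remaining cases we use induction on the operations. As long as the claim has held, all results and values at $y_i$ through round $k$ are at most
$$\alpha(\gamma R_{k,i}+hR_{k,i-1})=\alpha(1+4h)R_{k,i}.$$
Hence the evaluation results at $x_i$ lie in $[0,b]$, for the parameters associated with $R=R_{k,i}$. An improvement at $x_i$ reads the value that $y_i$ has just computed from the values at the end of the preceding round. Its result is therefore at most $\gamma(1+4h)R_{k-1,i}=a$. The entries appended to the log of $x_i$ thus form a string for $R_{k,i}$, and the lock yields Eq. (5.3).

If the safeguard has memory $M$, we may instead start each log with $M$ improvements that select control 1 and have result zero. The same induction then works with Eq. (5.2) in place of the lock.

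*Conclusion.* For $k\le K$,
$$\lambda^k\le e^{14(1-\alpha)k}\le e^{(n-4)/3}\le2^{\ell-2}.$$
Since $5^{-i}\le2^{-i}J^*(x_i)$, Eq. (5.3) gives $W(x_{\ell-1})\le\frac12J^*(x_{\ell-1})$. The error at this state is at least $\frac12(2/5)^{\ell-1}>2^{-n}$. **Q.E.D.**

We can now compare the two bounds. Consider alternating games with at most $n\ge6$ states and $\omega\equiv0$, with initial values and logs whose errors are at most 2. Let $\epsilon\le2^{-6}$, and allow as many evaluation sweeps as needed. For the best safe safeguard, the worst-case number of regular rounds required to reach accuracy $\epsilon$ is
$$\Theta\left(\frac{\min\{n,\log(1/\epsilon)\}}{1-\alpha}\right).$$
The upper bound follows from Props. 4.1 and 4.2(a) with $B=2$. The lower bound follows from Prop. 5.1, applied with the largest even number of states not exceeding $\min\{n,\log_2(1/\epsilon)\}$. The naive algorithm needs one round.

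The delay affects policies as well as values. Add to the game a maximizer's state with two controls. The first leads to $x_{\ell-1}$ at no cost. The second has cost $\frac34\alpha J^*(x_{\ell-1})$ and leads to a new cost-free cycle of two states. The second control is suboptimal, yet it is selected in each of the first $K$ rounds.

### *The Need for a Long Memory*

Our safeguard has memory of order $n/(1-\alpha)$ for fixed $B$. We finally show that with a short memory, the Newton step may never be completed. We say that a safeguard with memory $M$ is of *projection type* if it projects $Q$ on a closed interval that contains $V$ and is determined by the last $M$ improvements. Both (2.1) and our safeguard are of this type.

> **Proposition 5.2: (Short Memory)** Consider a safe safeguard with memory $M$.
>
> (a) If $M\le1+1/\big(12(1-\alpha)\big)$, there are a two-state game and initial conditions for which the error after $k$ regular rounds is at least $\big(1-6(1-\alpha)\big)^{k+1}$, for all $k$.
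>
> (b) If the safeguard is of projection type, there are a game with $2M$ states and initial conditions for which the error after $k$ regular rounds is at least $\alpha^{2k}$, for all $k$.

**Proof:** Both games are cost-free, so $J^*=0$. In both, the initial log of a minimizer's state consists of $M$ improvements that select its only control, control 1, and have result equal to its initial value.

(a) Let the minimizer's state $x$ and the maximizer's state $y$ lead to each other, and start with $W(x)=-1$. Let $-d_k$ be the improvement result at $x$ in round $k$, with $d_k=1$ for $k\le0$. By induction on the operations, all results and values produced at $x$ in round $k$ lie in $[-d_k,0]$. Also $d_{k+1}=-\gamma W(x)$, where $W(x)$ is the value at the end of round $k$. Thus $d_k$ is nonincreasing.

Using Eq. (5.2) with $l=-d_{k-M+1}$, $a=-d_k$, and $b=0$, we obtain
$$d_{k+1}\ge\gamma d_k-h\,d_{k-M+1}.$$
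Our hypothesis implies that $(1-3h)^{M-1}\ge1-3h(M-1)\ge1/2$. So if $d_{j+1}\ge(1-3h)d_j$ for all $j<k$, then $d_{k-M+1}\le2d_k$, and $d_{k+1}\ge(1-3h)d_k$ as well. The error after round $k$ is therefore at least $d_{k+1}\ge(1-3h)^{k+1}$.

(b) Use the cycle $x_i\to y_i\to x_{i-1}$, with indices modulo $M$, and start with $W(x_i)=-\gamma^i$ for $i=0,\ldots,M-1$.

Suppose that the last $M$ improvement results of a minimizer's processor all equal $V$. Apply Eq. (5.2) with $l=a=V$ and a single evaluation with result $b=V+\delta$. Since $\kappa<1$, the upper end of the processor's interval is at most $V+\kappa\delta$ for every $\delta>0$. It is therefore equal to $V$.

Without evaluations, the only minimizer's value to change in round $k$ is that of $x_{k-1}$, which increases. We show by induction that evaluations do not alter the minimizer's values. In round $k$ they can increase the value of $y_k$, and this affects only $x_k$. But the last $M$ improvement results of $x_k$ are equal, so its value cannot increase. The minimizer's values are thus those of value iteration, and their largest error is $\gamma^k$. **Q.E.D.**

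## 6. Conclusions and Extensions

For $\alpha\ge0.9$, we have determined, within a constant factor, the worst-case cost of a Newton step under a safe local safeguard. It is of order $n/(1-\alpha)$ rounds of policy improvement, and additional policy evaluation cannot reduce it. The trust interval safeguard attains this cost. When the improvement rates are comparable and evaluation is exact, it also recovers the finite termination and the doubly exponential convergence associated with PI.

Some questions remain. The optimal number of rounds for solving an entire turn-based game lies between the bounds of Props. 5.1 and 4.3, and we have not determined it. Proposition 5.2 shows that, for safeguards of projection type, each of the two factors $n$ and $1/(1-\alpha)$ in our memory length is needed, but it does not show that their product is. Finally, our lower bounds concern deterministic safeguards that publish one number. They do not cover randomized rules, extrapolation beyond the interval between $V$ and $Q$, or processors that exchange additional information such as counters or residual norms.
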